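# Minimax Dynamic Regret with One Gradient and One Linear Optimization per Round

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how well a learner can track drifting smooth convex losses on a convex set in $\mathbb{R}^d$ when each round supplies one gradient and one linear optimization over the set. Kalhan et al. showed that online Frank-Wolfe has dynamic regret $\mathcal{O}(\sqrt{T}(1+V_T+\sqrt{D_T}))$, where $V_T$ and $D_T$ are the loss and gradient variations. Wan, Zhang and Song improved this to $\mathcal{O}(\sqrt{TV})$ with $V=1+V_T$. Under the same assumptions and oracle budget, we give a deterministic algorithm with regret $\tilde{\mathcal{O}}\big(V+\min\{\sqrt{TV},\,T^{1/4}V^{3/4}+dV\}\big)$. It needs no knowledge of $V_T$, and the term $T^{1/4}V^{3/4}$ carries no power of the dimension. For $d\ge 64\log_2T$ and $V\le T$, we prove a lower bound for randomized learners that matches in $T$, $V$ and $d$ up to logarithmic factors. The results count oracle calls and do not bound the arithmetic between calls.**

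***Index Terms*—Dynamic regret, projection-free learning, Frank-Wolfe, cutting planes, minimax rates.**

## I. Introduction

Learning systems that operate on streaming data must revise their decisions as the data drift, and each revision must respect the constraints of the application. For many constraint sets, optimizing a linear function is much easier than projecting. This motivates the Frank-Wolfe method [2] and its online versions [1], [3]. We ask how much tracking accuracy one linear optimization per round can buy.

**Protocol and Dynamic Regret:** The learner is given a horizon $T\ge2$, a point $x_1$ of a convex set $\mathcal X\subset\mathbb R^d$, a diameter bound $D$ and a smoothness bound $L$. In round $t$ it plays $x_t$ and observes $\nabla F_t(x_t)$. It may then make one call to the oracle $\mathrm{LO}(c)\in\arg\max_{v\in\mathcal X}\langle c,v\rangle$.

Let $Q$ denote the convex hull of $x_1$ and all answers received so far. We call the learner *projection-free* if it always plays in $Q$. This is the region known to be feasible, since $\mathcal X=Q$ is consistent with the answers (see also [8]).

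With $F_t^\star=\min_{\mathcal X}F_t$, the dynamic regret and the loss variation are
$$
\mathbf{Reg}_T^D=\sum_{t=1}^T\big(F_t(x_t)-F_t^\star\big),\qquad V_T=\sum_{t=2}^T\delta_t,\quad \delta_t=\sup_{\mathcal X}|F_t-F_{t-1}|. \tag{1}
$$
We show that the best attainable regret is governed by
$$
\mathcal R(T,V,d)=V+\min\big\{\sqrt{TV},\ T^{1/4}V^{3/4}+dV\big\}. \tag{2}
$$

**Related Work:** Besbes, Gur and Zeevi [4] studied variation budgets under noisy feedback. For exact gradients and smooth losses, Kalhan et al. [1, Theorem 1] proved the bound $\mathcal O(\sqrt T(1+V_T+\sqrt{D_T}))$, where $D_T=\sum_t\|\nabla F_t(x_t)-\nabla F_{t-1}(x_{t-1})\|^2$. The closest earlier work is that of Wan, Zhang and Song [5], who obtain $\mathcal O(\sqrt{T(1+V_T)})$ by a line search. To our knowledge this is the best published bound in the present setting, as their faster rates require strongly convex losses.

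Nonsmooth losses are treated in [6] with many oracle calls per round. With projections and $\delta_t\le\delta$, the accelerated method of Kamijima, Marumo and Takeda [7] has asymptotic error $\mathcal O(\delta^{2/3})$ in every round. The linear-oracle lower bounds of [8]–[10] concern static regret in high dimension.

Our algorithm uses several known devices. It cuts at a center of gravity [11], and it accepts or rejects trial points as bundle methods do [12]. It moves in small steps toward proposed points, as in anytime online-to-batch conversion [13]. Feasibility is monitored with the universal barrier [14], and the initialization is that of Betke and Henk [15]. The cumulative cost of cutting-plane queries for a fixed target is studied in [16], [17]. Logarithmic linear-oracle complexity for a fixed objective is the subject of [18], and we claim no priority for that stationary phenomenon.

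**Contributions:**

- We attain regret $\tilde{\mathcal O}(\mathcal R(T,1+V_T,d))$ on every compact convex set, without knowing $V_T$ and without observing function values (Theorem 1).
- We prove matching lower bounds (Theorem 2). Up to logarithms, the minimax regret is $T^{1/4}V^{3/4}$ for $64\log_2T\le d\le(T/V)^{1/4}$. It is $dV$ from there up to $d=(T/V)^{1/2}$, and $\sqrt{TV}$ beyond.
- It follows that the rate of [5] is optimal only in the last regime. In the first regime, even unlimited projections cannot improve on one linear optimization per round by more than logarithmic factors.

| Reference | Access to $\mathcal X$ per round | Dynamic regret |
|---|---|---|
| [1] | one LO call | $\mathcal O(\sqrt T(V+\sqrt{D_T}))$ |
| [5] | one LO call | $\mathcal O(\sqrt{TV})$ |
| [7], if all $\delta_t\le V/T$ | one projection | $\mathcal O(T^{1/3}V^{2/3})$ |
| Theorem 1 | one LO call | $\tilde{\mathcal O}(\min\{\sqrt{TV},T^{1/4}V^{3/4}+dV\})$ |
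| Theorem 2, $d\ge64\log_2T$ | one LO call | $\tilde\Omega(\min\{\sqrt{TV},T^{1/4}V^{3/4}+dV\})$ |

TABLE I: Smooth convex losses with one gradient per round, where $V=1+V_T\le T$.

Sec. II describes the algorithm and Sec. III bounds its regret. Sec. IV gives the lower bounds, and Sec. V lists what remains open. The lemmas are proved in the appendices.

## II. Frank-Wolfe Method with Cutting Planes

After rescaling points by $D$ and losses by $LD^2$, we take $L=D=1$. Once the first gradient is observed, set
$$
\Gamma=2+\|\nabla F_1(x_1)\|,\qquad K=\lceil\log_2(dT\Gamma)\rceil\ge2,\qquad \rho=2^{-K}.
$$
The algorithm maintains one feasible *anchor* $a$. The anchor is moved by Frank-Wolfe steps and by $K$ *threads*, which take turns. Thread $j\in\{1,\dots,K\}$ searches for points that improve on the anchor by a margin $\epsilon_j$, using steps of size at most $\beta_j$, where
$$
\epsilon_j=2^{1-j},\qquad \beta_j=\min\{\epsilon_j^{1/3},\ 1/(20dK)\}.
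$$
To see where the exponent comes from, suppose the gap is $\epsilon$ and the anchor crosses the domain at speed $\gamma$. The crossing costs $\epsilon/\gamma$, and overshooting once costs $\gamma^2$. These balance at $\gamma=\epsilon^{1/3}$. A search may overshoot about $d$ times, and the main task is to make all of these overshoots cost about as much as one.

**Algorithm 1** Frank-Wolfe with Cutting Planes

1. Set $a=x_1$. Repeat steps 2–4 for cycles $i=1,2,\dots$ until $T$ rounds have elapsed.
2. *Frank-Wolfe round.* Play $a$, observe the gradient $g$ and call $v=\mathrm{LO}(-g)$. Set $\eta=\min\{\langle g,a-v\rangle,1/2\}$ and $a\leftarrow a+\eta(v-a)$. If $i>d$, also set $a\leftarrow(1-\rho)a+\rho o$, where $o$ is defined below.
3. If $i\le d$, play $a$ for $K(K+3)$ rounds, and use two of them for step $i$ of the initialization.
4. If $i>d$, give each thread one turn of $K+3$ rounds (Algorithm 2).

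### A. Initialization

In step $i$, choose $c_i\ne0$ orthogonal to $b_1,\dots,b_{i-1}$. Call $v_i^\pm=\mathrm{LO}(\pm c_i)$, set $b_i=v_i^+-v_i^-$, and scale $c_i$ so that $\langle c_i,b_i\rangle=1$. Let $Z\subset Q$ be the Minkowski average of the segments $[v_i^-,v_i^+]$, and let $o$ be its center. Set $M=\sum_ib_ib_i^\top$ and define
$$
\mathcal B=\{u:\|u-o\|\le1\},\qquad \mathcal E=\{u:(u-o)^\top M^{-1}(u-o)\le1\},
$$
$$
\nu(du)=\exp\big(-\tfrac12(u-o)^\top S(u-o)\big)\,du,\qquad S=d\,(\mathrm{Id}+M^{-1}). \tag{3}
$$
Note that $\mathcal X\subset\mathcal B$. The matrix $M$ will occasionally grow, and $\mathcal E$ and $\nu$ change with it.

If some $\langle c_i,b_i\rangle$ vanishes, then $\mathcal X$ lies in a hyperplane normal to $c_i$. We discard that pair and continue inside the hyperplane. After $d$ steps this identifies the affine hull of $\mathcal X$, of dimension $d'$, and leaves $d'$ pairs. If $d'=0$ there is no regret. Otherwise we work in the hull with projected gradients, keeping $K$, $\beta_j$ and the factor $d$ in (3) unchanged. All estimates below persist because $d'\le d$, so we write them for $d'=d$.

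### B. Feasible Steps

For $x\in\operatorname{int}Q$, consider the polar body
$$
(Q-x)^\circ=\{w:\langle w,v-x\rangle\le1\ \text{for all }v\in Q\}.
$$
Let $\Phi_Q(x)$ be the logarithm of its volume and let $w_Q(x)$ be its centroid. For a direction $p$ and a desired step $\gamma$, the *admissible step* is
$$
s=\sup\big\{\sigma\in[0,\gamma]:\ x+\sigma'p\in\operatorname{int}Q\ \text{ and }\ \langle w_Q(x+\sigma'p),p\rangle<2\ \text{ for all }\sigma'\in[0,\sigma)\big\}. \tag{4}
$$
Computing $s$ requires no oracle call. This rule lets the anchor move toward a point that may itself be infeasible.

### C. Threads

Each thread keeps a compact convex set $P$ and a number $\tau$. A *reset* sets $P=\mathcal B$ and $\tau=\rho$, which is also the initial state. The turns between two resets form a *run*. The *core* of $P$ is the compact convex set
$$
P^-=\{u\in\mathcal B:(1-\rho)u+\rho Z\subset P\}.
$$

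**Algorithm 2** One Turn of Thread $j$

1. Let $\mu$ be $\nu$ conditioned on $P$, and let $z$ be its mean. Set $x=a$, $p=z-x$ and $\gamma=\beta_j\sqrt{\min\{\tau,1\}}$. Compute $s$ by (4).
2. For $k=0,\dots,K$, play the *probe* $y=x+2^{k-K}sp$, observe the gradient $g$, and let $H=\{u:\langle g,y-u\rangle\ge\epsilon_j\}$.
   - If $\mu(H)>3/4$, *accept*: set $a\leftarrow y$.
   - Otherwise *reject*: set $P\leftarrow P\cap H$ and go to step 4.
3. If $s=\gamma$, the turn is *full*: set $\tau\leftarrow\tau+\gamma$. Otherwise it is *blocked*: let $w=w_Q(a)$, call $v=\mathrm{LO}(w)$, and set $P\leftarrow P\cap\{u:\langle w,u\rangle\le\langle w,v\rangle\}$.
4. If $P^-\cap\mathcal E=\emptyset$, end the run as follows.
   - If $P^-\neq\emptyset$, choose $c$ with $\min_{P^-}\langle c,\cdot\rangle>\max_{\mathcal E}\langle c,\cdot\rangle$ and call $v=\mathrm{LO}(c)$. If $v\notin\mathcal E$, declare a *discovery*: set $M\leftarrow M+(v-o)(v-o)^\top$ and reset all threads.
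   - Reset thread $j$.

The anchor is played in every round without a probe. The oracle calls of steps 3 and 4 are made in the last two rounds of the turn, so no round has more than one call.

## III. Dynamic Regret Analysis

We use the assumptions of [1, Theorem 1]. The notation $\lesssim$ and $\gtrsim$ hides absolute constants only.

**Assumption 1.** *The set $\mathcal X\subset\mathbb R^d$ is compact and convex, and its Euclidean diameter is at most $D$.*

**Assumption 2.** *Each $F_t$ is convex and differentiable on $\mathcal X$, and its gradient is $L$-Lipschitz on $\mathcal X$.*

The lemmas are stated for $L=D=1$. The first two show that the algorithm is well defined.

**Lemma 1.** *After the initialization, the following hold for $x\in\operatorname{int}Q$.*

*(a) For $s$ in (4) and $0\le\sigma\le s$, we have $x+\sigma p\in\operatorname{int}Q$ and $\Phi_Q(x+\sigma p)\le\Phi_Q(x)+4d\sigma$. If $s<\gamma$, then $\langle w_Q(x+sp),p\rangle\ge2$.*

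*(b) Enlarging $Q$ does not increase $\Phi_Q(x)$. For $v\in Q$ and $0\le\eta\le1/2$, we have $\Phi_Q(x+\eta(v-x))\le\Phi_Q(x)+2d\eta$.*

*(c) There is a number $\Phi_0$, fixed by the initialization, with $\Phi_Q(x)\ge\Phi_0$. If $x\in(1-\rho)Q+\rho o$, then $\Phi_Q(x)\le\Phi_0+2dK$.*

**Lemma 2.** *The matrix $M$ is always a sum of at most $dK$ terms $bb^\top$ with $b\in\mathcal X-\mathcal X$, and there are at most $dK$ discoveries. Whenever $P^-\cap\mathcal E\ne\emptyset$, we have $\nu(P)\ge e^{-3dK}\nu(\mathbb R^d)$.*

Both are proved in Appendix A. Since $o\in\operatorname{int}Z$, the anchor lies in $\operatorname{int}Q$ after each Frank-Wolfe round with $i>d$. Lemma 1(a) keeps all probes there, so the algorithm is projection-free. A newly reset thread has $o\in P^-$, so step 4 ensures that every turn starts with $P^-\cap\mathcal E\neq\emptyset$. In particular $\nu(P)>0$.

Let $a_t$ be the anchor at the start of round $t$. Split the regret of that round as $h_t+e_t$, where
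$$
h_t=F_t(a_t)-F_t^\star,\qquad e_t=F_t(x_t)-F_t(a_t).
$$
Put $\delta_1=0$, $q_t=F_t(a_t)-F_t(a_{t+1})$ and $\zeta=\rho(\Gamma+2V_T)$. Define the *activity* of a round, of an interval $I$ and of the whole horizon by
$$
\alpha_t=|q_t|+3\delta_t+\zeta,\qquad A_I=\sum_{t\in I}\alpha_t,\qquad A=\sum_{t=1}^T\alpha_t.
$$

**Lemma 3.** *(a) $A\le8(1+h_1+V_T)$.*

*(b) For $t,t',t''$ in an interval $I$, we have $|h_{t'}-h_{t''}|\le A_I$ and $|F_t(a_{t'})-F_t(a_{t''})|\le A_I$.*

*(c) An accepted probe of thread $j$ has $\langle g,p\rangle<-\epsilon_j$ and $e_t\le0$. A full turn has activity at least $\gamma\epsilon_j$. Every probe of a turn $I$ has $e_t\ge-A_I$.*

*(d) If an interval $I$ contains $m\ge1$ Frank-Wolfe rounds, their steps $\eta$ sum to at most $\sqrt{2mA_I}$, and $\max_{t\in I}h_t\le1/m+6A_I$.*

The proof is in Appendix B. Part (d) is the usual Frank-Wolfe guarantee: accuracy $\epsilon$ needs a quiet window of $1/\epsilon$ cycles. The next lemma, proved in Appendix C, shortens that window to about $dK+\epsilon^{-1/3}$ cycles.

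**Lemma 4.** *Let $I$ consist of $m$ complete consecutive cycles after the initialization, with no discovery. If $m\ge400(dK+\epsilon_j^{-1/3})$ and $A_I\le\min\{1/m,\epsilon_j/2\}$, then $\max_{t\in I}h_t\le\epsilon_j+3A_I$.*

Rejected probes are actually played, so their losses must also be counted.

**Lemma 5.** *We have $\sum_te_t\le A+T/d^2$, and also*
$$
\sum_{t=1}^Te_t\lesssim dKA+K^2\big(1+T^{1/4}A^{3/4}\big).
$$

The proof, in Appendix D, shows that a costly probe removes a correspondingly large amount of Gaussian mass. This is why no power of $d$ multiplies $T^{1/4}$.

**Theorem 1.** *Under Assumptions 1–2, let*
$$
\bar V=1+\frac{V_T+F_1(x_1)-F_1^\star}{LD^2},\qquad K=\Big\lceil\log_2\Big(dT\Big(2+\frac{\|\nabla F_1(x_1)\|}{LD}\Big)\Big)\Big\rceil .
$$
*For every loss sequence, including adaptively chosen ones, Algorithm 1 satisfies*
$$
\mathbf{Reg}_T^D\lesssim K^3LD^2\Big(\bar V+\min\big\{\sqrt{T\bar V},\ T^{1/4}\bar V^{3/4}+d\bar V\big\}\Big). \tag{5}
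$$

*Proof.* Take $L=D=1$, so that $A\le8\bar V$. A cycle has $N=1+K(K+3)\le3K^2$ rounds. For the analysis only, split the horizon into windows of $m$ cycles, the last possibly incomplete. A window $I$ with $m'\le m$ Frank-Wolfe rounds has at most $Nm'$ rounds. Lemma 3(d) therefore gives
$$
\sum_{t\in I}h_t\le N+6NmA_I. \tag{6}
$$

Suppose first that $d^2\ge T/\bar V$, so the minimum in (5) equals $\sqrt{T\bar V}$. Take $m=\lceil\sqrt{T/\bar V}\rceil$ and sum (6) over the at most $1+T/(Nm)$ windows:
$$
\sum_th_t\le N+T/m+6NmA\lesssim K^2\big(\bar V+\sqrt{T\bar V}\big).
$$
The first bound of Lemma 5 gives $\sum_te_t\le9\bar V$, and (5) follows.

Suppose next that $d^2<T/\bar V$. Take
$$
\epsilon=(\bar V/T)^{3/4}\in(\rho,1),\qquad m=\lceil400(dK+\epsilon^{-1/3})\rceil.
$$
By Lemma 2, at most $1+d+dK\le2dK$ windows are incomplete, meet the initialization or contain a discovery. We bound these by (6).

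Let $I$ be any other window. If $A_I>1/m$, Lemma 3(d) gives $\max_Ih_t\le7A_I$. Otherwise $\epsilon'=\max\{\epsilon,2A_I\}$ lies in $(\rho,1]$, so some thread has $\epsilon'\le\epsilon_j<2\epsilon'$. Lemma 4 applies to that thread and gives $\max_Ih_t\le2\epsilon+7A_I$. Summing over all windows,
$$
\sum_th_t\le2T\epsilon+7NmA+2dKN\lesssim K^3\big(T^{1/4}\bar V^{3/4}+d\bar V\big).
$$
The second bound of Lemma 5 is of no larger order. In this case both $T^{1/4}\bar V^{3/4}$ and $d\bar V$ are at most $\sqrt{T\bar V}$, so their sum is at most twice the minimum in (5). ∎

Theorem 1 is never worse than the rate of [5] by more than logarithmic factors. It is polynomially better whenever $d$ is polynomially smaller than $\sqrt{T/\bar V}$. For example, with bounded variation and $d\le T^{1/4}$, the regret falls from $\mathcal O(\sqrt T)$ to $\tilde{\mathcal O}(T^{1/4})$.

## IV. Lower Bounds

The terms in (2) have two different causes. Gradient feedback forces $T^{1/4}V^{3/4}$, and the linear oracle forces $\min\{\sqrt{TV},dV\}$.

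**Theorem 2.** *Let $L=D=1$ and $1\le V\le T$. In each case below, for every randomized learner there is an instance, fixed in advance, that satisfies Assumptions 1–2, $V_T\le V$ and $\|\nabla F_1(x_1)\|\le1$, and on which the stated bound holds.*

*(a) Let $d\ge2$. Even if the learner knows $\mathcal X$, may play anywhere in it and also observes $F_t(x_t)$,*
$$
\mathbb E\,\mathbf{Reg}_T^D\gtrsim T^{1/4}V^{3/4}\,(V/T)^{4/(d-1)}.
$$

*(b) Let $d\ge64\log_2T$. If the learner is projection-free with one call per round, then even if all of $F_t$ is revealed after round $t$,*
$$
\mathbb E\,\mathbf{Reg}_T^D\gtrsim\min\{\sqrt{TV},\ dV/\log T\}.
$$

*Proof.* Symbols in this proof are local to it. We build random instances in the unit ball, with $x_1=0$ and $1$-smooth losses. Replacing $F_t(x)$ by $F_t(2x)/4$ on $\mathcal X/2$ gives the stated normalization at the price of a factor $4$. Averaging then yields a fixed instance. As in [4], the randomness is refreshed in phases. The regret of each round is nonnegative, so phases can be bounded separately.

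We use the following packing fact. For $0<r\le1$, there are at least $r^{-(k-1)}$ unit vectors in $\mathbb R^k$ at pairwise distance at least $r$. Indeed, the $r$-balls around a maximal such set cover the sphere, so their projections cover the unit ball of $\mathbb R^{k-1}$.

*(a)* Let $\mathcal X$ be the unit ball, and set
$$
n=\lceil(T/V)^{1/4}\rceil,\quad N=2n^4,\quad r=N^{-1/(d-1)},\quad \omega=r^2/8,\quad \epsilon=\omega/(16n^3).
$$
Choose $r$-separated unit vectors $p_1,\dots,p_N$. The caps $C_i=\{x\in\mathcal X:\langle p_i,x\rangle>1-\omega\}$ are disjoint, since $\|x-p_i\|<r/2$ on $C_i$.

Divide time into phases of $n$ rounds, and group these into epochs of $n^3$ phases. For each epoch, draw independent $\theta_1,\dots,\theta_N$ uniformly from $(1-\omega,1)$. For each phase, draw an independent uniform index $J$. Throughout the phase use
$$
F_t(x)=\tfrac12\sum_{i=1}^N(\langle p_i,x\rangle-\theta_i)_+^2-\epsilon\langle p_J,x\rangle .
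$$
This function is convex. It is $1$-smooth on $\mathcal X$ because at most one summand is nonzero at each point. Its variation satisfies
$$
V_T\le2\epsilon\,T/n+\tfrac12\omega^2\,T/n^4\le T/n^4\le V.
$$
Put $u_t=\langle p_J,x_t\rangle$. Comparing with the point $\theta_Jp_J$ gives
$$
F_t(x_t)-F_t^\star\ge\tfrac12(u_t-\theta_J)_+^2-\epsilon(u_t-\theta_J). \tag{7}
$$

Fix a complete phase. Call it *fresh* if no earlier action of its epoch lies in $C_J$. These actions visit at most $n^4$ caps and are independent of $J$, so the phase is fresh with probability at least $1/2$.

Condition on the learner's seed and on all draws except the current $\theta_J$. Consider the auxiliary execution in which the $J$-th summand is deleted throughout the epoch. It does not depend on $\theta_J$. Its actions equal the true ones up to and including the first round of the epoch with $u_t>\theta_J$. In particular, the auxiliary execution determines whether the phase is fresh. Assume it is, and let $\hat u_1,\dots,\hat u_n$ be the auxiliary values of $u_t$ in the phase.

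- Suppose all $\hat u_i\le1-\omega/2$. With probability $1/4$ we have $\theta_J\ge1-\omega/4$. Then the executions agree, and by (7) the phase costs at least $n\epsilon\omega/4=\omega^2/(64n^2)$.
- Suppose some $\hat u_i>1-\omega/2$. With probability at least $1/4$, $\theta_J$ lies below $1-\omega/2$ and outside all $n$ intervals $[\hat u_i-\omega/(4n),\hat u_i]$. The first $\hat u_i$ above $\theta_J$ is then actually played, and it exceeds $\theta_J$ by at least $\omega/(4n)\ge4\epsilon$. By (7), that round costs at least $\omega^2/(64n^2)$.

There are at least $T/(2n)$ complete phases, so the expected regret is at least $T\omega^2/(1024n^3)$. Since $n\le2(T/V)^{1/4}$ and $N\le32T/V$, claim (a) follows.

*(b)* We repeat the sparsity obstruction of [19] in phases, as [8] does for static regret. A spherical code keeps the dimension small. Set
$$
k=1+\lceil\log_2(2T)\rceil\le4\log_2T,\qquad n=\min\big\{\lceil\sqrt{T/V}\rceil,\lfloor d/(16k)\rfloor\big\}\ge1,\qquad m=16n.
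$$
By the packing fact with $r=1/2$, there are unit vectors $p_1,\dots,p_{2T}\in\mathbb R^k$ with pairwise inner products at most $7/8$. View $\mathbb R^{mk}\subset\mathbb R^d$ as $m$ blocks, and let $v_{i,l}$ equal $p_i$ in block $l$ and zero elsewhere. Let $\mathcal X$ be the convex hull of $0$ and all $v_{i,l}$. The oracle returns one of these points, with a fixed tie-breaking rule.

Use $B=\min\{\lfloor T/n\rfloor,\lceil nV\rceil\}$ phases of $n$ rounds, and keep the loss fixed afterwards. In each phase draw an independent uniform $J\in\{1,\dots,2T\}$ and use
$$
F_t(x)=\tfrac12\|x-\bar v_J\|^2,\qquad \bar v_J=\frac1m\sum_{l=1}^mv_{J,l}.
$$
Then $F_t^\star=0$. All $\bar v_i$ have the same norm, and $|\langle x,\bar v_i\rangle|\le1/m$ on $\mathcal X$. Hence $V_T\le2(B-1)/m\le V$.

With probability at least $1/2$, no point $v_{J,l}$ was returned before the phase. In that case at least $15n$ of these points are still unreturned when the phase ends. Let $b$ be their sum. Then $\|b\|^2\le m$ and $\langle b,\bar v_J\rangle\ge15/16$, whereas $\langle b,x\rangle\le7/8$ for all $x\in Q$ during the phase. Every action of the phase therefore has loss at least $1/(512m)$. The expected regret is at least $2^{-14}B$, and $B\gtrsim\min\{\sqrt{TV},dV/k\}$. ∎

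For $d\ge64\log_2T$, the last factor in (a) is at least $1/2$. The larger of the two bounds is then $\gtrsim\mathcal R(T,V,d)/\log T$. On the class of instances in Theorem 2, we have $\bar V\le3V$ and $K\lesssim\log(dT)$. The minimax regret of projection-free learners on this class thus lies between constant multiples of
$$
\frac{\mathcal R(T,V,d)}{\log T}\qquad\text{and}\qquad \mathcal R(T,V,d)\,\log^3(dT).
$$

## V. Conclusions and Future Work

We determined, up to logarithmic factors, the dynamic regret attainable with one gradient and one linear optimization per round for smooth convex losses, when $d\ge64\log_2T$ and $1\le V\le T$. In smaller dimensions Theorem 1 still holds, and Theorem 2(a) shows that no exponent below $1/4$ is possible for all fixed $d$. The exact exponent for each fixed $d$ is not determined here.

Algorithm 1 uses exact means and masses of log-concave measures on known sets, so its arithmetic is far heavier than a Frank-Wolfe step. A lightweight method with the same regret would be valuable. We have also not treated noisy gradients, the other setting of [1].

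## Appendix A: Proofs of Lemmas 1 and 2

Let $\mathbf B$ have columns $b_i$ and let $\mathbf C$ have rows $c_i^\top$. The matrix $\mathbf{CB}$ is triangular with unit diagonal, so $|\det\mathbf C|\,|\det\mathbf B|=1$. By the choice of $v_i^\pm$,
$$
|\langle c_i,b\rangle|\le1\quad\text{for all }b\in\mathcal X-\mathcal X. \tag{8}
$$
Also $Z=o+\frac1{2d}\mathbf B[-1,1]^d$, which has volume $d^{-d}|\det\mathbf B|$.

*Proof of Lemma 1.* (a) For small $h$, the map $w\mapsto w/(1-\langle w,h\rangle)$ is a bijection from $(Q-x)^\circ$ to $(Q-x-h)^\circ$. Its Jacobian is $(1-\langle w,h\rangle)^{-(d+1)}$. Thus $\Phi_Q$ is smooth and $\nabla\Phi_Q=(d+1)w_Q$. By (4), $\Phi_Q(x+\sigma p)\le\Phi_Q(x)+2(d+1)\sigma$ for $\sigma<s$.

The polar body at a point $y$ contains the unit ball and a vector of length $1/\operatorname{dist}(y,\partial Q)$. Hence $\Phi_Q$ tends to infinity at $\partial Q$, and $x+sp$ must be interior. Continuity extends the inequality to $\sigma=s$. If $s<\gamma$ and $\langle w_Q(x+sp),p\rangle<2$, continuity would contradict the maximality of $s$.

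(b) Polarity reverses inclusions, and $Q-x-\eta(v-x)\supset(1-\eta)(Q-x)$. The increase is thus at most $-d\ln(1-\eta)\le2d\eta$.

(c) By (8), $(Q-x)^\circ$ contains every $\pm c_i$. We may therefore take $\Phi_0=\ln(2^d|\det\mathbf C|/d!)$. If $x\in(1-\rho)Q+\rho o$, then $Q-x\supset\rho(Z-o)$. Hence $(Q-x)^\circ\subset\{w:\|\mathbf B^\top w\|_1\le2d/\rho\}$, a set of volume $(2d/\rho)^de^{\Phi_0}$. Finally, $2d/\rho\le4^K\le e^{2K}$. ∎

*Proof of Lemma 2.* Let $n$ be the number of summands of $M$. Each has the stated form and needs its own oracle call, so $n\le T$. A discovery multiplies $\det M$ by $1+(v-o)^\top M^{-1}(v-o)>2$. By (8), the diagonal entries of $\mathbf CM\mathbf C^\top$ are at most $n$. Hadamard's inequality gives
$$
2^{n-d}\le\det(\mathbf CM\mathbf C^\top)\le n^d.
$$
Hence $n\le d+d\log_2T\le dK$. The same inequality gives
$$
\nu(\mathbb R^d)\le(2\pi/d)^{d/2}\sqrt{\det M}\le(2\pi K)^{d/2}|\det\mathbf B|.
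$$

Since $M\succeq\mathbf{BB}^\top$, we have $Z\subset\mathcal B\cap\mathcal E$. If $u\in P^-\cap\mathcal E$, then $(1-\rho)u+\rho Z$ lies in $P\cap\mathcal B\cap\mathcal E$, where the density of $\nu$ is at least $e^{-d}$. Thus $\nu(P)\ge(\rho/(ed))^d|\det\mathbf B|$. It remains to note that $\ln(ed\sqrt{2\pi K}/\rho)\le3K$, because $d\le2^K$ and $K\ge2$. ∎

## Appendix B: Proof of Lemma 3

We use Grünbaum's inequality for log-concave probability densities [20]:

> **(G)** A closed half-space whose interior does not contain the mean has probability at most $1-1/e$.

On $\mathcal X$ we have $\|\nabla F_1\|\le\Gamma-1$. Hence $\operatorname{osc}F_t:=\max_{\mathcal X}F_t-F_t^\star\le\Gamma-1+2V_T$, and so
$$
\rho(1+\operatorname{osc}F_t)\le\zeta,\qquad T\zeta\le1+V_T. \tag{9}
$$

*Part (b).* We have $|F_{t+1}(a_{t+1})-F_t(a_t)|\le|q_t|+\delta_{t+1}$. Any two losses in $I$ differ uniformly by at most $\sum_I\delta_t$, and so do their minima. Both claims follow from the triangle inequality.

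*Part (c).* If a probe $y$ is accepted, (G) gives $\langle g,y-z\rangle>\epsilon_j$. The vector $z-y$ is $p$ times a number in $[1/2,1]$, so $\langle g,p\rangle<-\epsilon_j$. Write $y-a_t=\sigma p$. Convexity gives $-e_t=q_t\ge\langle g,a_t-y\rangle\ge\sigma\epsilon_j$. In a full turn, the increments $\sigma$ sum to $\gamma$.

Now take any probe $y$, accepted or not. If $k\ge1$, then $a_t$ is the midpoint of $x$ and $y$. Convexity and (b) give $e_t\ge F_t(a_t)-F_t(x)\ge-A_I$. If $k=0$, then $a_t=x$ and $y=x+\rho(\bar y-x)$ with $\bar y=x+sp\in\mathcal X$. Convexity, smoothness and (9) give
$$
-\zeta\le\rho\big(F_t(\bar y)-F_t(x)-\tfrac12\big)\le\rho\langle\nabla F_t(x),\bar y-x\rangle\le e_t\le\rho\big(F_t(\bar y)-F_t(x)\big)\le\zeta. \tag{10}
$$

*Part (d).* In a Frank-Wolfe round let $G=\langle g,a_t-v\rangle$, so that $G\ge h_t$. The step lowers $F_t$ by at least $\eta G-\eta^2/2\ge\eta G/2$. By (9), the move toward $o$ raises $F_t$ by at most $\zeta$. Thus $q_t\ge\eta G/2-\zeta$, and $\eta G\le2\alpha_t$.

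Since $\eta=\min\{G,1/2\}$, we obtain $\eta\le\sqrt{2\alpha_t}$ and $h_t\le\sqrt{2\alpha_t}+4\alpha_t$. Cauchy-Schwarz now bounds the sum of the steps. Some Frank-Wolfe round of $I$ has $\alpha_t\le A_I/m$, and in that round $h_t\le1/m+5A_I$. Part (b) completes the proof of (d).

*Part (a).* We have shown that $q_t\ge-\zeta$ in every round. Telescoping gives
$$
\sum_tq_t\le F_1(a_1)-F_T(a_{T+1})+V_T\le h_1+2V_T.
$$
Hence $A\le h_1+5V_T+3T\zeta\le h_1+8V_T+3$. ∎

## Appendix C: Proof of Lemma 4

Suppose that $\max_Ih_t>\epsilon_j+3A_I$. We derive a contradiction by counting the $m$ turns of thread $j$ in $I$.

*The turns belong to at most two runs.* Let $u^\star$ minimize the first loss of $I$, and put $U=(1-\rho)u^\star+\rho Z\subset\mathcal X$. For $t\in I$ and $u\in U$, convexity and (9) give
$$
F_t(u)\le F_t(u^\star)+\zeta\le F_t^\star+A_I.
$$
By Lemma 3(b), $h_t>\epsilon_j+2A_I$ throughout $I$. By Lemma 3(c), every probe $y$ in $I$ therefore satisfies
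$$
\langle g,y-u\rangle\ge F_t(y)-F_t(u)\ge h_t-2A_I>\epsilon_j .
$$
So the rejections of thread $j$ in $I$ remove no point of $U$. Blocked turns remove no point of $\mathcal X$. Consequently, a run that starts from a reset in $I$ keeps $u^\star\in P^-$ throughout $I$.

If such a run ended in $I$, step 4 would return $v$ with $\langle c,v\rangle\ge\langle c,u^\star\rangle>\max_{\mathcal E}\langle c,\cdot\rangle$. This would be a discovery, which is excluded. Hence the thread is reset at most once in $I$.

*Every turn makes progress.* Call a turn *shrinking* if it multiplies $\nu(P)$ by at most $3/4$. Call it *polar* if its call in step 3 lowers $\Phi_Q(a)$ by at least $2/5$. A turn with a rejection is shrinking.

In a blocked turn, Lemma 1(a) gives $\langle w,z-a\rangle=(1-s)\langle w,p\rangle\ge1$. If $\langle w,v-a\rangle<1$, the new cut excludes $z$, so the turn is shrinking by (G). Otherwise, adding $v$ to $Q$ intersects $(Q-a)^\circ$ with $\{w':\langle w',v-a\rangle\le1\}$, whose interior excludes the centroid $w$. By (G), $\Phi_Q(a)$ falls by at least $-\ln(1-1/e)>2/5$. Thus every turn is shrinking, polar or full.

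*Shrinking turns.* Every turn of a run except the last leaves $P^-\cap\mathcal E\ne\emptyset$. By Lemma 2, a run has at most $1+3dK/\ln(4/3)\le11dK$ shrinking turns.

*Polar turns.* After the first round of $I$, Lemma 1(c) gives $\Phi_Q(a)\le\Phi_0+2dK$. By Lemmas 1(b) and 3(d), the later Frank-Wolfe rounds raise $\Phi_Q(a)$ by at most
$$
2d\big(\sqrt{2mA_I}+\rho m\big)\le2d\big(\sqrt2+\tfrac12\big)\le2dK.
$$
By Lemma 1(a), the probes in the $mK$ turns of all threads raise it by at most $mK\cdot4d/(20dK)=m/5$. Since $\Phi_Q(a)\ge\Phi_0$, there are at most $\frac52(4dK+m/5)=10dK+m/2$ polar turns.

*Full turns.* Within a run, the steps $\gamma$ of successive full turns form a fixed nondecreasing sequence. While $\tau\le\beta_j^2$, a full turn at least doubles $\tau$. While $\beta_j^2<\tau<1$, it increases $\sqrt\tau$ by at least $\beta_j/3$. The first $K+\lceil3/\beta_j\rceil$ steps therefore sum to at least $1-\rho\ge3/4$, and so does any later block of that length.

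By Lemma 3(c), such a block inside $I$ would give $A_I\ge3\epsilon_j/4$, contrary to the hypothesis. So each run has at most $K+3/\beta_j\le61dK+3\epsilon_j^{-1/3}$ full turns in $I$.

Adding the three counts,
$$
m\le10dK+m/2+2\big(72dK+3\epsilon_j^{-1/3}\big).
$$
Thus $m\le308dK+12\epsilon_j^{-1/3}$, a contradiction. ∎

## Appendix D: Proof of Lemma 5

Besides (G), we use three published facts.

- **(P)** If $\mu$ has a log-concave density and $X$ is affine, then $r\mapsto\mu\{X\ge r\}$ is log-concave [21].
- **(BL)** Under a Gaussian with precision matrix $S$ conditioned on a convex body, $\langle c,\cdot\rangle$ has variance at most $c^\top S^{-1}c$ [22].
- **(BH)** If $F$ is convex with $1$-Lipschitz gradient on an open convex set, then $\|\nabla F(y)-\nabla F(y')\|^2\le\langle\nabla F(y)-\nabla F(y'),y-y'\rangle$ on that set [23].

Fact (BL) applies to every exponential tilt of $\mu$. It therefore bounds the second derivative of the logarithmic moment generating function, and Chernoff's bound gives
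$$
\mu\big\{u:\langle c,z-u\rangle>\sqrt{2\lambda\,c^\top S^{-1}c}\big\}\le e^{-\lambda}\qquad(\lambda>0). \tag{11}
$$

*Step 1: a crude bound.* Only rejected probes can have $e_t>0$. Consider one, at round $t$ of a turn $I$. If $k=0$, then $e_t\le\zeta$ by (10).

If $k\ge1$, write the previous probe as $y'=a_t=x+\sigma p$ and the current one as $y=x+2\sigma p$, where $\sigma\le\gamma/2$. Let $g'=\nabla F_{t-1}(y')$ and $\kappa=-\langle g',p\rangle$. Since $y'$ was accepted, $\kappa>0$. Smoothness and $\|p\|\le2$ give $F_{t-1}(y)-F_{t-1}(y')\le\gamma^2/2$, so $e_t\le2\delta_t+\gamma^2/2$. In both cases
$$
e_t\le\alpha_t+\gamma^2. \tag{12}
$$
Since $\gamma\le1/d$, the first claim of the lemma follows.

*Step 2: costly probes give deep cuts.* Suppose the rejection does not end the run, and write $\mu(H)=e^{-\Delta}$. Then $\Delta\ge\ln(4/3)$. By Lemma 2, the values $\Delta$ of all such rejections in one run sum to at most $3dK$. We claim that
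$$
e_t\lesssim dKA_I+\gamma^2\Delta/d. \tag{13}
$$
If $k=0$ or $\delta_t>1/4$, Step 1 already gives $e_t\le2\alpha_t$. Otherwise let $\xi=\langle g,y-y'\rangle=\sigma\langle g,p\rangle$. By convexity $e_t\le\xi$, so we may assume $\xi>0$. Put $\lambda=\Delta+2$ and decompose
$$
g=g'+r_1+r_2,\qquad r_1=\nabla F_t(y)-\nabla F_t(y'),\qquad r_2=\nabla F_t(y')-\nabla F_{t-1}(y').
$$
We bound the three parts in turn.

*The previous gradient.* Let $X(u)=\langle g',y'-u\rangle$, whose mean is $(1-\sigma)\kappa\in(0,\kappa]$. Acceptance of $y'$ gives $\mu\{X\ge0\}\ge3/4$, and (G) gives $\mu\{X\ge\kappa\}\le1-1/e$. The ratio of the second probability to the first is below $e^{-1/6}$. By (P), $\mu\{X\ge r\kappa\}\le e^{-r/6}$ for $r\ge1$. Since $\langle g',z-u\rangle\le X(u)$,
$$
\mu\{u:\langle g',z-u\rangle>6\lambda\kappa\}\le e^{-\lambda}. \tag{14}
$$
By convexity and Lemma 3(b), we also have $\sigma\kappa=\langle g',x-y'\rangle\le F_{t-1}(x)-F_{t-1}(y')\le A_I$.

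*The curvature part.* The points $y$ and $y'$ are interior to $\mathcal X$, and $y-y'=y'-x$. By (BH), convexity and Lemma 3(b),
$$
\|r_1\|^2\le\langle r_1,y-y'\rangle=\xi+\langle\nabla F_t(y'),x-y'\rangle\le\xi+A_I.
$$
Hence $r_1^\top S^{-1}r_1\le(\xi+A_I)/d$.

*The drift part.* Let $v\in\mathcal X$ and $\theta\in(0,1]$. Expand $F_t$ and $F_{t-1}$ to first order from $y'$ to $y'+\theta(v-y')$. Both remainders lie in $[0,\theta^2/2]$, so
$$
\theta\,|\langle r_2,v-y'\rangle|\le2\delta_t+\theta^2/2.
$$
Take $\theta=2\sqrt{\delta_t}$, or let $\theta\to0$ if $\delta_t=0$. It follows that $|\langle r_2,b\rangle|\le4\sqrt{\delta_t}$ for all $b\in\mathcal X-\mathcal X$. By Lemma 2,
$$
r_2^\top S^{-1}r_2\le r_2^\top Mr_2/d\le16K\delta_t.
$$

*Combining the parts.* The event in (14) and the events in (11) for $r_1$ and $r_2$ have total mass at most $3e^{-\lambda}<\mu(H)$. Some $u\in H$ therefore avoids all three. For this point,
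$$
\tfrac12\langle g,p\rangle\le\langle g,z-y\rangle\le\langle g,z-u\rangle\le6\lambda\kappa+\sqrt{2\lambda/d}\,\Big(\sqrt{\xi+A_I}+4\sqrt{dK\delta_t}\Big).
$$
Multiply by $\sigma$ and put $\chi=\sigma\sqrt{2\lambda/d}$. Applying $\chi r\le\chi^2+r^2/4$ twice gives
$$
\xi/2\le6\lambda A_I+2\chi^2+(\xi+A_I)/4+4dK\delta_t.
$$
Therefore
$$
\xi\le(24\lambda+1)A_I+16dK\delta_t+4\gamma^2\lambda/d.
$$
Since $\lambda\le8\Delta\le24dK$, this proves (13).

*Step 3: summation.* Each turn has at most one rejection. In each run, apply (12) to the rejection that ends it, if there is one, and apply (13) to the others. Let $\gamma_{\rm run}$ be the largest $\gamma$ used in the run. Turns are disjoint, and the values $\Delta$ in a run sum to at most $3dK$. Hence
$$
\sum_te_t\lesssim dKA+K\sum_{\rm runs}\gamma_{\rm run}^2. \tag{15}
$$

Let $\ell_j$ be the sum of the steps of all full turns of thread $j$. In a run, $\tau$ equals $\rho$ plus the full steps taken so far, and $\gamma^2\le\beta_j^2\tau$. The runs of thread $j$ thus contribute at most $\rho T+\beta_j^2\ell_j\le1+\beta_j^2\ell_j$ to the last sum in (15).

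We have $\ell_j\le T\beta_j$, and Lemma 3(c) gives $\ell_j\le A/\epsilon_j$. Using $\beta_j\le\epsilon_j^{1/3}$,
$$
\beta_j^2\ell_j\le\min\{T\epsilon_j,\ A\epsilon_j^{-1/3}\}\le(T\epsilon_j)^{1/4}(A\epsilon_j^{-1/3})^{3/4}=T^{1/4}A^{3/4}.
$$
Summing over the $K$ threads proves the second claim. ∎
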